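# Orthogonal Heterogeneity Identifies Personalized Invariant Predictors in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning, personalized and spurious information both vary from client to client. Existing guarantees separate them by means of diverse training contexts or an invariant anchor. We give a different route when the two kinds of variation are *orthogonal*: the clients' labeling rules act on a shared latent feature, and every rule can occur in every context. The population of client distributions is then closed under swapping classifier heads on top of that feature.

Our main theorem is a converse. Suppose that there are finitely many classes, the client log-densities form a compact set in $L^2$, and the rules satisfy a spanning condition. Then every representation with this closure property yields each client's optimal invariant predictor. The feature map may be any measurable function, contexts are unlabeled and need not be diverse, and rules and contexts may be statistically dependent. For binary labels and compact rule families on a compact feature space, the spanning condition is also necessary.

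When the densities are bounded above and below and spanning holds with a margin, we prove stability: a closure defect $\varepsilon$ costs squared prediction error $O(\varepsilon^{1/6})$, with a constant depending only on these bounds and the margin. This gives a finite-sample out-of-distribution guarantee with one context per client, provided the clients approximately cover the population and the representation class contains the true feature. The guarantee is statistical, not computational.

## 1 Introduction

Federated learning (FL) trains models on data that remain with many separate clients (McMahan et al., 2017). These data are rarely identically distributed, so personalized FL fits one model per client. A personalized model can still fail after deployment. Its training data come from a particular context, such as one camera or one hospital, and it may exploit correlations that hold only there. Invariant learning addresses this out-of-distribution (OOD) problem by discarding relations that vary across datasets. Applied across clients, it discards personalization too.

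Tang, Guo and Zhang (2022) identified this entanglement and proposed *personalized invariance* as the target: keep everything that is stable for a given client and remove the rest. Their guarantee concerns a linear model. It gives a client its optimal invariant predictor if that client itself has at least $d-r+d/r$ contexts in general position, where $d$ is the input dimension and $r$ is the rank of its invariant representation. A client with fewer contexts is guaranteed only invariance, which is obtained by returning to the global model. Yet clients with few contexts are the ones that need collaboration.

The same paper describes client-level and context-level heterogeneity as two orthogonal perspectives, but its theory does not use this orthogonality. We show that it can be the source of identification.

Suppose every labeling rule can occur in every context. Take two clients, and replace the first client's classifier head by the second client's head. If the heads sit on the true invariant feature, the resulting distribution belongs to another possible client. We prove that, in a bounded population with sufficiently varied rules, a representation passes this test only if it gives every client the correct predictor. The test rejects both shortcuts and representations that omit useful information, so no risk term has to be balanced against it.

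Our contributions are as follows.

- **Identification.** Under orthogonality, compactness of the log-densities and a spanning condition on the rules, the unlabeled *set* of client distributions determines all personalized invariant predictors (Theorem 1). No linearity or smoothness of the feature map is assumed, and there is no genericity assumption.
- **Sharpness.** For binary labels, spanning means that no feature distribution gives all rules the same base rate. For compact rule families on a compact feature space, this is exactly the condition under which identification holds for every admissible family of contexts. Boundedness cannot be dropped either (Theorem 2).
- **Stability and learning.** Under two-sided density bounds and a spanning margin, approximate closure gives approximately correct predictors at a polynomial rate, uniformly over all representations (Theorem 3). This yields an OOD guarantee for a federation that covers the population, with one context per client (Theorem 4).

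## 2 Related work

### 2.1 Personalized Federated Learning

A shared representation with local heads is a standard architecture (Collins et al., 2021). In-distribution risk alone does not prevent such a representation from containing shortcuts.

The closest works are PerInvFL (Tang et al., 2022) and its successors. FedSDR (Tang et al., 2024a) discovers shortcuts collaboratively by contrasting training environments. FedPIN (Tang et al., 2024b) uses globally invariant features as an anchor for separating personalized from spurious features. Our identification theorem needs no environmental diversity and no anchor. In exchange, it assumes that all combinations of rules and contexts are possible, so it does not subsume those results.

### 2.2 Out-of-distribution Generalization

Invariant prediction (Peters et al., 2016; Rojas-Carulla et al., 2018) and IRM (Arjovsky et al., 2019) assume one labeling rule for all environments. IRM can fail with few environments or nonlinear features (Rosenfeld et al., 2021). Structured linear models allow fewer environments (Chen et al., 2022; Wang et al., 2022), but the spurious mechanism must still vary; see also Zhou et al. (2026). Recent nonlinear identification results rely on smoothness and sufficient-variability conditions (Ng et al., 2026; Montagna and Locatello, 2026).

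Another line lets all mechanisms change and assumes that the changes are statistically independent (Huang et al., 2020; Guo et al., 2023; Reizinger et al., 2025). Independence alone does not always identify the causal direction, since Dirichlet populations satisfy it in both directions (Geiger and Heckerman, 1997). We use only *variation independence*, a classical notion behind statistical cuts and exogeneity (Barndorff-Nielsen, 1978; Engle et al., 1983).

The idea of learning from a bounded product support comes from disentanglement (Wang and Jordan, 2021; Ahuja et al., 2023). Our objective is modeled on the Hausdorff criterion of Roth et al. (2023). Those works factorize the support of latent *variables*, whereas we factorize a set of *distributions*. To our knowledge, the resulting uniqueness and stability theorems for arbitrary measurable representations are new.

## 3 Problem formulation

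We first describe invariance and head swapping. We then formalize the two levels of heterogeneity and state the identification results.

**Notations.** The label set is $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$. The input space $\mathcal X$ is standard Borel and carries a reference probability measure $m$. A *law* is a distribution on $\mathcal X\times\mathcal Y$ with a strictly positive density relative to $m\times$ counting measure. We identify a law with its density. Identities between functions hold almost everywhere.

We view $f(x,y)$ as a vector $f(x)\in\mathbb R^k$. Products, quotients and logarithms act entrywise, and $\mathbf 1$ is the all-ones vector. Write

$$
f\cdot g=\sum_y f(\cdot,y)g(\cdot,y),\qquad |f|^2=f\cdot f,\qquad \langle f,g\rangle=\int f\cdot g\,dm .
$$

The $L^2$ and $L^1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. A *representation* is a measurable map $A$ from $\mathcal X$ to a standard Borel space. A function is *$A$-measurable* if it depends only on $(A(x),y)$. The operator $\Pi_A$ is conditional expectation given $A$ under $m$, applied for each $y$.

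### 3.1 Invariant Learning

The *head* of a law $P$ on a representation $A$ is the conditional distribution of the label given $A(X)$:

$$
P^A=\frac{\Pi_AP}{\mathbf 1\cdot\Pi_AP}.
$$

Invariant learning asks that $P^A=R^A$ for all training laws $P,R$. Personalization violates this. We allow the heads to differ and consider the *swap*

$$
S_A(P,R)=P\,\frac{R^A}{P^A}. \tag{Swap}
$$

This law has the head $R^A$. It keeps from $P$ both the distribution of $A(X)$ and the conditional distribution of $X$ given $(A(X),Y)$.

A family of laws is **$A$-closed** if it contains $S_A(P,R)$ whenever it contains $P$ and $R$. Ordinary invariance is the special case in which every swap returns $P$.

### 3.2 Personalized invariance

Table 1 compares the sources of identification.

**Table 1: What separates invariant from spurious information.**

| Method | Personalized | Source of identification |
|---|---|---|
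| IRM | no | diverse contexts with a common rule |
| PerInvFL | yes | diverse contexts on the same client |
| FedSDR | yes | contrasts between environments |
| FedPIN | yes | a globally invariant anchor |
| This paper | yes | free combination of rules and contexts |

Let $\Phi:\mathcal X\to\mathcal H$ be an unknown representation with $\mathcal H$ Polish, and put $H=\Phi(X)$. It collects the invariant features of all clients. Each client may use only part of it.

**Client-level heterogeneity.** Each client has a *rule* $\theta\in\Theta$. A rule is a continuous map from $\mathcal H$ to the strictly positive probability vectors in $\mathbb R^k$.

**Context-level heterogeneity.** A *context* $e\in\mathcal E$ consists of a distribution $\mu_e$ on $\mathcal H$ and a kernel $Q_e(\cdot\mid h,y)$ concentrated on $\Phi^{-1}(h)$. Rule $\theta$ in context $e$ generates the distribution $P_{\theta,e}$ by

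$$
H\sim\mu_e,\qquad Y\sim\theta(H),\qquad X\sim Q_e(\cdot\mid H,Y).
$$

This includes $X=G(H,Z)$, where $G$ is any measurable injection and the spurious feature $Z$ depends arbitrarily on $(H,Y,e)$.

The target is the *personalized invariant predictor* $\theta\circ\Phi=P_{\theta,e}^\Phi$. Its risk does not depend on $Q_e$. For a proper loss, it is Bayes optimal whenever $Q_e$ ignores $y$. It therefore minimizes the worst-case risk over spurious mechanisms, by the standard argument (Rojas-Carulla et al., 2018).

**Assumption 1 (Orthogonal heterogeneity).** The population of possible client distributions is
$$\mathcal S=\{P_{\theta,e}:\theta\in\Theta,\ e\in\mathcal E\},$$
and all its members are laws.

This says which combinations are possible, but nothing about their frequencies. Since

$$
S_\Phi(P_{\theta,e},P_{\theta',e'})=P_{\theta',e},
$$

the population is $\Phi$-closed.

For $\xi\in\mathbb R^k$ and probability measures $\lambda=(\lambda_1,\dots,\lambda_k)$ on $\mathcal H$, let

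$$
L_\theta(\xi,\lambda)=\sum_y\xi_y\int\theta_y\,d\lambda_y .
$$

**Assumption 2 (Spanning rules).** For every $\xi\ne0$ and every $\lambda$, some $\theta\in\Theta$ has $L_\theta(\xi,\lambda)\neq0$.

For $k=2$, this is equivalent to the following statement (Lemma 1): *there is no probability measure $\mu$ on $\mathcal H$ for which the base rate $\int\theta_1\,d\mu$ is the same for all rules.* Two rules suffice if one always gives class 1 a higher probability than the other does.

For general $k$, it suffices that $\Theta$ contain a softmax rule and all small perturbations of its bias vector. If the entries of $\xi$ do not take both signs, any rule works. Otherwise, raising the biases of the classes with $\xi_y>0$ by a common amount strictly increases $L_\theta$.

**Assumption 3 (Bounded population).** The set $\{\log P:P\in\mathcal S\}$ is compact in $L^2$.

This holds for finite populations with square-integrable log-densities. It also holds for linear softmax rules with Gaussian $H$ and linear-Gaussian $Z$, when the parameters range over compact sets and the covariances are nonsingular. The injection $G$ remains arbitrary: take $m$ to be the image of a standard Gaussian under $G$.

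**Theorem 1 (Identification).** *Suppose Assumptions 1–3 hold, and let $\Psi$ be any representation. If $\mathcal S$ is $\Psi$-closed, then*

$$
P_{\theta,e}^{\Psi}=\theta\circ\Phi\qquad\text{for all }\theta\in\Theta,\ e\in\mathcal E .
$$

Any other orthogonal model of the same population makes $\mathcal S$ closed under its own feature map. It must therefore assign the same predictor to every client, even if its rules violate Assumption 2. The theorem identifies the predictors, not $\Phi$ itself, which may contain features that no rule uses.

The set $\mathcal E$ may consist of a single context. Thus a shortcut can be removed even when its mechanism is identical on all clients. The variation that reveals it comes from personalization.

**Theorem 2 (Necessity).**

1. *Let $k=2$, let $\mathcal H$ be compact, and let $\Theta$ be compact in the uniform norm. The conclusion of Theorem 1 holds for every $(\mathcal X,m,\Phi,\mathcal E)$ satisfying Assumptions 1 and 3 if and only if $\Theta$ satisfies Assumption 2.*
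2. *Theorem 1 is false if Assumption 3 is omitted, even for finite $\mathcal X$.*

Some restriction such as Assumption 1 is also unavoidable. Without it, any representation explains the data, by giving each client a rule and a context of its own.

The proof of Theorem 1 has two main ideas. First, we choose a context whose log-density is farthest from the $\Phi$-measurable functions. Strict convexity forces the $\Psi$-heads in that context to be functions of $\Phi$. Second, when the heads of one representation are functions of the other, any disagreement produces a sequence of swaps that keeps increasing a bounded potential. The Appendix gives all proofs.

## 4 Swap-constrained learning framework

There are now $N$ clients. Client $i$ has data from a single law $P_i=P_{\theta_i,e_i}$. The learner is not told which clients share a rule or a context. In this section, Assumptions 2 and 3 are replaced by quantitative conditions.

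**Assumption 4 (Overlap and margin).** There are $\delta,\gamma\in(0,1]$ with the following properties.

1. Every $P\in\mathcal S$ satisfies $\delta\le P\le1/\delta$.
2. There are rules $\theta^1,\theta^2,\dots\in\Theta$ and probability weights $\pi_j$ such that, for all $\xi$ and $\lambda$,
$$\sum_j\pi_jL_{\theta^j}(\xi,\lambda)^2\ge\gamma^2|\xi|^2 .$$

If $\mathcal H$ is compact, Assumption 2 implies part 2 for some $\gamma>0$ (Lemma 1).

### 4.1 Algorithm Design

Let $\mathcal C$ be a class of representations. For finite measures $F,F'$ on $\mathcal X\times\mathcal Y$, define

$$
\operatorname{dist}_\Psi(F,F')=\sup_{B\in\mathcal C}\big\|(F-F')_{(\Psi(X),B(X),Y)}\big\|_1,
\qquad
\operatorname{dist}=\sup_{\Psi\in\mathcal C}\operatorname{dist}_\Psi .
$$

Here the subscript denotes the image measure, and the norm is its total variation norm. For finite-valued representations, these distances compare histograms, so no density on $\mathcal X$ has to be estimated.

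Let $\hat P_i$ be any probability measure estimating $P_i$. Let $\hat f_i^\Psi$ be any version of its conditional label distribution given $\Psi(X)$. The empirical swap and the objective are

$$
\hat S^\Psi_{ij}=\hat P_i\,\frac{\max(\hat f_j^\Psi,\delta^3)}{\max(\hat f_i^\Psi,\delta^3)},
\qquad
\hat\Delta(\Psi)=\max_{i,j}\min_l\operatorname{dist}_\Psi(\hat S_{ij}^\Psi,\hat P_l).
$$

The objective asks that every swapped client resemble an actual client.

> **Algorithm 1: Learning by head swapping**
>
> **Input:** the class $\mathcal C$, the bound $\delta$, and a tolerance $\alpha>0$.
>
> 1. Each client reports its estimated distribution of $(A(X),B(X),Y)$ for $A,B\in\mathcal C$.
> 2. The server selects $\hat\Psi\in\mathcal C$ with $\hat\Delta(\hat\Psi)\le\inf_{\mathcal C}\hat\Delta+\alpha$.
> 3. Client $i$ returns its local head $\hat f_i=\hat f_i^{\hat\Psi}$.

We analyze this procedure as a statistical estimator. We make no claim about its running time, communication cost or privacy.

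### 4.2 Theoretical analysis

Define the *closure defect* of a representation by

$$
\Delta(\Psi)=\sup_{P,R\in\mathcal S}\ \inf_{T\in\mathcal S}\|S_\Psi(P,R)-T\|_1 .
$$

Below, $C$ denotes a constant bounded by an absolute power of $1/(\delta\gamma)$. It has no other dependence on the input space, the representations or the population.

**Theorem 3 (Stability).** *Under Assumptions 1 and 4, every representation $\Psi$ satisfies*

$$
\sup_{\theta,e}\big\|P_{\theta,e}^\Psi-\theta\circ\Phi\big\|^2\le C\,\Delta(\Psi)^{1/6}.
$$

No separation between correct and incorrect representations is assumed. The theorem derives one from the model.

**Theorem 4 (Out-of-distribution generalization).** *Suppose Assumptions 1 and 4 hold and $\Phi\in\mathcal C$. Suppose also that*

$$
\max_i\operatorname{dist}(\hat P_i,P_i)\le\alpha,
\qquad
\sup_{P\in\mathcal S}\min_i\operatorname{dist}(P,P_i)\le\rho .
$$

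*Then, for every client $i$ and every test distribution whose input density relative to $m$ is at most $\Gamma$, Algorithm 1 satisfies*

$$
\mathbb E_{\rm test}\big|\hat f_i(X)-\theta_i(\Phi(X))\big|^2\le C\,\Gamma\,(\rho+\alpha)^{1/6}.
$$

The test context need not belong to $\mathcal E$. In particular, it may reverse a spurious correlation shared by all training contexts.

**Corollary 1.** *Suppose Assumptions 1 and 4 hold. Let $\mathcal C\ni\Phi$ be a countable class of finite-valued representations. Let $d_{\rm VC}<\infty$ be the VC dimension of the sets $\{(x,y):(A(x),B(x),y)\in E\}$, over $A,B\in\mathcal C$ and all $E$.*

*Draw the clients independently from a distribution on $\mathcal S$ that gives mass at least $q>0$ to every closed $\operatorname{dist}$-ball of radius $\rho/4$ centered in $\mathcal S$. Let $\hat P_i$ be the empirical measure of $n$ independent samples from $P_i$. Fix $\beta\in(0,1/2)$, suppose $N\ge q^{-1}\log(1/(q\beta))$, and take*

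$$
\alpha=C_0\sqrt{\frac{d_{\rm VC}+\log(N/\beta)}{n}}
$$

*for a sufficiently large absolute constant $C_0$. Then the bound of Theorem 4 holds with probability at least $1-2\beta$.*

**Remark 1.** With $J$ rules and $K$ contexts, each combination having probability of order $1/(JK)$, one can take $\rho=0$ and $N=O(JK\log(JK/\beta))$. For continuous populations, the number of clients needed for coverage can be exponential in the population's number of degrees of freedom.

## 5 Conclusion

In a bounded population with spanning rules, orthogonality of client-level and context-level heterogeneity determines every personalized invariant predictor. Under overlap and a margin, this identification is stable and gives finite-sample OOD guarantees with one context per client.

The model requires a common feature map. It does not cover a feature that causes the label for one client and is an effect of the label for another. Necessity of spanning is proved only for binary labels, and we do not claim that the exponent $1/6$ is optimal. Continuous labels and efficient optimization remain open.

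## A Appendix

### A.1 Preliminaries

For an $A$-measurable function $f$, the definition of the head gives

$$
\mathbb E_Pf=\mathbb E_P[P^A\cdot f],
\qquad
(Pf)^A=\frac{P^Af}{P^A\cdot f}. \tag{1}
$$

The first identity holds for bounded or nonnegative $f$. The second holds for positive $f$ with $Pf$ integrable; the formula defining a head does not require normalization. The definition of a swap gives

$$
\log S_A(P,R)+\log S_A(R,P)=\log P+\log R. \tag{2}
$$

**Lemma 1.**

1. *Under Assumption 2, one sequence of rules $\theta^1,\theta^2,\dots$ witnesses that assumption for all $(\xi,\lambda)$. If $\mathcal H$ is compact, part 2 of Assumption 4 holds for some $\gamma>0$.*
2. *For $k=2$, Assumption 2 fails exactly when some probability measure $\mu$ makes $\int\theta_1d\mu$ independent of $\theta$.*
3. *Under Assumptions 1 and 2, fix a context $e$ and put $R_j=P_{\theta^j,e}$. For every representation $A$, the vectors $R_j^A(x)$ span $\mathbb R^k$ for almost every $x$. Under Assumptions 1 and 4, with the sequence given there, for almost every $x$ and all $\xi$,*
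$$
\sum_j\pi_j\big(R_j^A(x)\cdot\xi\big)^2\ge\delta^6\gamma^2|\xi|^2. \tag{3}
$$

*Proof:* (1) Give probability measures the weak topology. The open sets $\{L_\theta\ne0\}$ cover the separable metrizable space of pairs $(\xi,\lambda)$ with $\xi\ne0$, so countably many of them cover it. If $\mathcal H$ is compact, $\sum_j2^{-j}L_{\theta^j}^2$ is continuous and positive on the compact set where $|\xi|=1$.

(2) If $\int\theta_1d\mu=b$ for all rules, take $\xi=(1-b,-b)$ and $\lambda_1=\lambda_2=\mu$. Conversely, suppose $\xi\ne0$ and $L_\theta(\xi,\lambda)=0$ for all rules. The entries of $\xi$ have opposite signs, so we may rescale to $\xi=(1-b,-b)$ with $0<b<1$. The equation then reads $\int\theta_1d\mu=b$ for $\mu=(1-b)\lambda_1+b\lambda_2$.

(3) Write $R_j=(\theta^j\circ\Phi)\,\nu$. Here $\nu(\cdot,y)$ is the positive probability density of $\int Q_e(\cdot\mid h,y)\,\mu_e(dh)$. Let $\lambda_{x,y}$ be the conditional distribution of $\Phi(X)$ given $A(X)=A(x)$ when $X$ has this density. Outside one null set, for all $j$ and $y$,

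$$
\Pi_AR_j(x,y)=\Pi_A\nu(x,y)\int\theta^j_y\,d\lambda_{x,y}.
$$

Consequently,

$$
R_j^A(x)\cdot\xi=\frac{L_{\theta^j}\big(\xi\,\Pi_A\nu(x),\lambda_x\big)}{\mathbf 1\cdot\Pi_AR_j(x)} .
$$

If $\xi\ne0$, some numerator is nonzero. This proves spanning. Under Assumption 4, we have $\nu\ge\delta$ and $k\delta\le1$. The denominator is then at most $k/\delta\le\delta^{-2}$, which gives (3). ∎

Both main proofs use the following construction. Given representations $A,B$ and laws $P,R$, put

$$
w=\frac{R^A}{P^A},\qquad \zeta=P^B\cdot w,\qquad P'=S_B\big(S_A(P,R),P\big),\qquad v=\frac{P^A}{P'^A}. \tag{4}
$$

For a further law $T$, put

$$
U=S_A(P,T),\qquad U'=S_A(P',T),\qquad V=V(T)=S_B(U,U'). \tag{5}
$$

The function $v$ does not depend on $T$. The scalar function $\zeta$ detects disagreement between the two heads of $P$, because

$$
\zeta-1=R^A\cdot\Big(\frac{P^B}{P^A}-\mathbf 1\Big). \tag{6}
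$$

### A.2 Proof of Theorem 1

**Lemma 2.** *Let $\mathcal T$ be a family of laws that is $A$-closed and $B$-closed, and whose log-densities form a compact set in $L^2$. Suppose $T^A$ is $B$-measurable for every $T\in\mathcal T$. Then $\zeta=1$ for all $P,R\in\mathcal T$.*

*Proof:* For $T\in\mathcal T$, all laws in (4) and (5) belong to $\mathcal T$. Hence $w$ and $v$ are both $A$-measurable and $B$-measurable. By (1), $(Pw)^B=P^Bw/\zeta$. It follows that

$$
P'=P\zeta,\qquad U'=U\zeta v,\qquad V^B=U'^B=\frac{U^Bv}{U^B\cdot v}. \tag{7}
$$

Define the bounded function $g=\log v/(1+|\log v|)$ and the potential

$$
\Lambda(T)=\mathbb E_P[T^A\cdot g].
$$

This potential is continuous on $\mathcal T$. Indeed, $L^2$ convergence of log-densities implies convergence of the densities in measure, and hence in $L^1$ by Scheffé's lemma. The heads then converge in measure. Choose $T\in\mathcal T$ maximizing $\Lambda$.

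The laws $P$ and $U$ give the same distribution to $A(X)$. The laws $U$ and $V$ give the same distribution to $B(X)$. Both $g$ and $V^A\cdot g$ are measurable for each representation. Therefore (1) gives

$$
\Lambda(T)=\mathbb E_Ug=\mathbb E_U[U^B\cdot g],
$$

$$
\Lambda(V)=\mathbb E_U[V^A\cdot g]=\mathbb E_V[V^A\cdot g]=\mathbb E_Vg=\mathbb E_U[V^B\cdot g].
$$

By (7), $\log V^B-\log U^B$ differs from $\log v$ by a multiple of $\mathbf 1$. Also $(V^B-U^B)\cdot\mathbf 1=0$. Thus

$$
0\ge\Lambda(V)-\Lambda(T)=\mathbb E_U\left[\frac{(V^B-U^B)\cdot(\log V^B-\log U^B)}{1+|\log v|}\right].
$$

The integrand is nonnegative, and it vanishes only where $V^B=U^B$. By (7), $v(x,y)$ therefore does not depend on $y$. Since $P^A$ and $P'^A$ both sum to one, $v=\mathbf 1$.

Finally, (1) and $P'^A=P^A$ give

$$
\mathbb E_P\zeta=\mathbb E_Pw=1,
\qquad
\mathbb E_P\zeta^2=\mathbb E_P[\zeta w]=\mathbb E_{P'}w=\mathbb E_{P'}[P'^A\cdot w]=1 .
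$$

So $\zeta$ has mean one and variance zero. ∎

*Proof of Theorem 1:*

**Step 1: an extreme context.** Put

$$
u(P)=\log P-\Pi_\Phi\log P .
$$

A $\Phi$-swap multiplies its first argument by a $\Phi$-measurable function, so $u(S_\Phi(P,R))=u(P)$. By compactness, some $P_*\in\mathcal S$ maximizes $\|u\|$. Let $e_*$ be its context, and define

$$
u_*=u(P_*),\qquad \mathcal S_*=\{P\in\mathcal S:u(P)=u_*\}.
$$

This family has a compact set of log-densities and is $\Phi$-closed. It contains $P_{\theta,e_*}$ for every $\theta$.

For $P,R\in\mathcal S_*$, equation (2) gives

$$
u(S_\Psi(P,R))+u(S_\Psi(R,P))=2u_* .
$$

Both swaps belong to $\mathcal S$, so both summands have norm at most $\|u_*\|$. By the parallelogram law, both equal $u_*$. Thus $\mathcal S_*$ is $\Psi$-closed, and $R^\Psi/P^\Psi=S_\Psi(P,R)/P$ is $\Phi$-measurable.

**Step 2: agreement in that context.** Fix $P\in\mathcal S_*$, and let $R_j=P_{\theta^j,e_*}$. The vectors $r_j=R_j^\Psi/P^\Psi$ are $\Phi$-measurable. By Lemma 1, they span $\mathbb R^k$ almost everywhere. They also satisfy

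$$
r_j\cdot P^\Psi=1\qquad\text{for all }j .
$$

At each $x$, select the first linearly independent $k$-tuple of them in a fixed enumeration, and apply Cramer's rule. This shows that $P^\Psi$ is $\Phi$-measurable.

Lemma 2 now applies to $\mathcal S_*$ with $(A,B)=(\Psi,\Phi)$. Take $R=R_j$ in (6) and use spanning. We obtain $P^\Phi=P^\Psi$ for all $P\in\mathcal S_*$. In particular, $\theta\circ\Phi$ is $\Psi$-measurable for every rule $\theta$.

**Step 3: agreement in every context.** By Step 2, Lemma 2 applies to all of $\mathcal S$ with $(A,B)=(\Phi,\Psi)$. Equation (6) and spanning give $P^\Psi=P^\Phi$ for every $P\in\mathcal S$. ∎

### A.3 Proof of Theorem 2

*Proof:* (1) Sufficiency is Theorem 1. If Assumption 2 fails, Lemma 1 provides a measure $\mu$ under which all rules have the same base rate.

Use one context, in which $H\sim\mu$ and $X=(H,Z)$. Here $Z$ is obtained by flipping $Y$ independently with probability $1/4$. Relative to $m=\mu\times\text{uniform}$, the density is $\theta_y(h)$ times $3/2$ or $1/2$. By compactness, the rules are uniformly bounded away from zero. Hence Assumptions 1 and 3 hold.

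Let $\Psi(X)=Z$. The distribution of $(Z,Y)$ is the same for all clients. Every $\Psi$-swap therefore returns its first argument, and $\mathcal S$ is $\Psi$-closed. But $P^\Psi$ is a nonconstant function of $z$, whereas $P^\Phi$ is a function of $h$. They differ for every client.

(2) Let $k=2$ and $\mathcal X=\{1,2\}^2$, and let $\Phi$ be the first coordinate. Allow all rules and all contexts that give positive densities. Assumptions 1 and 2 hold, and $\mathcal S$ consists of all laws. It is closed under every representation, including the constant one, whose heads generally differ from the $\Phi$-heads. ∎

### A.4 Proof of Theorem 3

If $\Delta(\Psi)\ge1$, the claim is trivial. Otherwise, fix $\varepsilon$ with $\Delta(\Psi)<\varepsilon\le1$. The symbols $\lesssim$ and $O(\cdot)$ hide constants $C$ as in Section 4.2, and $c$ denotes the reciprocal of such a constant. Recall that $2\le k\le1/\delta$.

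Call a positive function *regular* if it and its reciprocal are bounded by an absolute power of $1/\delta$. Conditional expectation preserves pointwise bounds and is a contraction in $L^1$ and $L^2$. On regular functions, therefore, logarithms, heads and swaps are $C$-Lipschitz in both norms. For $|f|\le C$, we also have $\|f\|^2\lesssim\|f\|_1$.

Call a law *derived* if it is obtained from members of $\mathcal S$ by an absolutely bounded number of $\Phi$-swaps and $\Psi$-swaps. Derived laws and their heads are regular. By induction on the number of swaps, each derived law is within $C\varepsilon$ in $L^1$ of a member of $\mathcal S$. We call such a member a *rounding*. It is within $C\sqrt\varepsilon$ in $L^2$.

Let $(A,B)$ be $(\Phi,\Psi)$ or $(\Psi,\Phi)$, and let $P,R\in\mathcal S$. Using (4) and (5), set $T_0=P$ and let $T_{t+1}$ be a rounding of $V(T_t)$. Every $T_t$ belongs to $\mathcal S$, so the constants do not depend on $t$. Write

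$$
a(T)=\|T^A-\Pi_BT^A\| .
$$

**Lemma 3.** *Let $M\ge1$ be an integer and let $\tau\ge\sqrt\varepsilon$. If $a\le\tau$ at each of $P,R,P',T_1,\dots,T_M$, then*

$$
\|\zeta-1\|^2\lesssim\tau+1/M .
$$

*Proof:* Write $f\approx f'$ for $\|f-f'\|\lesssim\tau$. Call $f$ *nearly measurable* if $|f|\le C$ and $f\approx\Pi_Bf$.

This property is preserved by sums and products, and by quotients and logarithms of regular functions. To see this, apply the operation to the projections and use the fact that $\Pi_B$ gives the best $B$-measurable approximation. In particular, $w$, $\zeta$, $v$ and $g:=\log v$ are nearly measurable.

For a nearly measurable $f$, the identities (1) for $B$ hold up to $O(\tau)$, by comparison with $\Pi_Bf$. For the second identity, $f$ must be regular and the error is in $L^2$. The calculation leading to (7) thus gives, for any $T\in\mathcal S$,

$$
P'\approx P\zeta,\qquad U'\approx U\zeta v,\qquad V^B\approx b:=\frac{U^Bv}{U^B\cdot v}. \tag{8}
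$$

Put $s=\|g\|$. We have $\mathbb E_P\zeta=1+O(\tau)$, and

$$
\mathbb E_P\zeta^2=\mathbb E_P[\zeta w]+O(\tau)=\mathbb E_{P'}w+O(\tau)=\mathbb E_{P'}[R^A\cdot e^{-g}]+O(\tau)=1+O(s+\tau).
$$

Hence

$$
\|\zeta-1\|^2\lesssim s+\tau. \tag{9}
$$

It remains to bound $s$. Pointwise, we have

$$
|b-U^B|\lesssim|g|,\qquad (b-U^B)\cdot g\ge c|g|^2. \tag{10}
$$

The first bound follows from Lipschitz continuity. For the second, put $\kappa=\log(U^B\cdot v)$. Regularity gives

$$
(b-U^B)\cdot g=(b-U^B)\cdot(\log b-\log U^B)\ge c\,|g-\kappa\mathbf 1|^2 .
$$

Since $v$ is a ratio of probability vectors, $\min_yg\le0\le\max_yg$. Therefore

$$
|g-\kappa\mathbf 1|^2\ge\tfrac12\big(\max_yg-\min_yg\big)^2\ge\frac{|g|^2}{2k},
$$

which proves (10).

Take $T=T_t$ with $t<M$. From (8), (10) and $V=UV^B/U^B$, we get

$$
\|V^B-U^B\|+\|V-U\|\lesssim s+\tau,
\qquad
\mathbb E_U[(V^B-U^B)\cdot g]\ge cs^2-C\tau s. \tag{11}
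$$

Let $\Lambda(T)=\mathbb E_P[T^A\cdot g]$, and put $f=g-(V^A\cdot g)\mathbf 1$. The function $g$ is exactly $A$-measurable, so

$$
\mathbb E_Vf=0,\qquad \mathbb E_Uf=\Lambda(T)-\Lambda(V).
$$

Since $\|V-T_{t+1}\|\lesssim\sqrt\varepsilon\le\tau$, the head $V^A$ is nearly measurable. So is $f$. Now use (11) and the fact that $U$ and $V$ give the same distribution to $B(X)$:

$$
\begin{aligned}
\Lambda(V)-\Lambda(T)&=\langle V-U,f\rangle\\
&=\langle V-U,\Pi_Bf\rangle+O(\tau(s+\tau))\\
&=\mathbb E_U[(V^B-U^B)\cdot\Pi_Bf]+O(\tau(s+\tau))\\
&=\mathbb E_U[(V^B-U^B)\cdot g]+O(\tau(s+\tau)).
\end{aligned}
$$

The last line replaces $\Pi_Bf$ by $f$ and uses $(V^B-U^B)\cdot\mathbf 1=0$.

Rounding changes $\Lambda$ by $O(s\sqrt\varepsilon)=O(s\tau)$. By (11) and Young's inequality,

$$
\Lambda(T_{t+1})-\Lambda(T_t)\ge cs^2-C\tau^2 .
$$

On the other hand, $|\Lambda|\lesssim s$. Summing over $t<M$ gives $s^2\lesssim\tau^2+s/M$, and hence $s\lesssim\tau+1/M$. Apply (9). ∎

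*Proof of Theorem 3:*

**Step 1: a nearly extreme context.** Define $u$ as in Section A.2. Choose $P_*\in\mathcal S$, with context $e_*$, such that $u_*=u(P_*)$ satisfies $\|u_*\|^2\ge\sup_{\mathcal S}\|u\|^2-\varepsilon$. Put

$$
D(T)=\langle u_*,u_*-u(T)\rangle=\|u_*\|^2-\langle u_*,\log T\rangle .
$$

On derived laws, $u(T)$ is pointwise bounded by $C$. Thus $D(T)$ and $\|u(T)\|^2$ are $C$-Lipschitz in $L^1$. Comparing a derived law $T$ with its rounding gives

$$
\|u(T)-u_*\|^2=\|u(T)\|^2-\|u_*\|^2+2D(T)\le2D(T)+C\varepsilon. \tag{12}
$$

In particular, $D\ge-C\varepsilon$ on derived laws. Together with (2), this shows that derived laws $T,R$ satisfy

$$
D(S_\Phi(T,R))=D(T),\qquad D(S_\Psi(T,R))\le D(T)+D(R)+C\varepsilon. \tag{13}
$$

Also, $D(P_{\theta,e_*})=0$ for every rule $\theta$.

We claim that every derived law $T$ satisfies

$$
\|T^\Psi-\Pi_\Phi T^\Psi\|\lesssim\sigma,\qquad\text{where }\sigma=\sqrt{|D(T)|+\varepsilon}. \tag{14}
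$$

Let $R_j=P_{\theta^j,e_*}$, $f=T^\Psi$ and $r_j=R_j^\Psi/f$. By (12) and (13),

$$
\|\log r_j-\Pi_\Phi\log r_j\|=\|u(S_\Psi(T,R_j))-u(T)\|\lesssim\sigma .
$$

So $\|r_j-\Pi_\Phi r_j\|\lesssim\sigma$, uniformly in $j$. Since $r_j\cdot f=1$, we have $\|(\Pi_\Phi r_j)\cdot f-1\|\lesssim\sigma$. Apply $\Pi_\Phi$ inside this norm, and then replace $\Pi_\Phi r_j$ by $r_j$. This gives

$$
\Big\|R_j^\Psi\cdot\Big(\frac{\Pi_\Phi f}{f}-\mathbf 1\Big)\Big\|=\|r_j\cdot\Pi_\Phi f-1\|\lesssim\sigma .
$$

Square, average with weights $\pi_j$, and apply (3). This proves (14).

**Step 2: approximate agreement in that context.** Take $(A,B)=(\Psi,\Phi)$, $P=P_{\theta,e_*}$ and $R=R_j$. By (13), $|D(P')|\lesssim\varepsilon$. Moreover,

$$
D(T_{t+1})\le D(V(T_t))+C\varepsilon=D(S_\Psi(P,T_t))+C\varepsilon\le D(T_t)+C\varepsilon .
$$

Thus $|D(T_t)|\lesssim M\varepsilon$ for $t\le M$. By (14), Lemma 3 applies with $\tau=C\sqrt{M\varepsilon}$. Choosing $M=\lceil\varepsilon^{-1/3}\rceil$ gives $\|\zeta-1\|^2\lesssim\varepsilon^{1/3}$, uniformly in $j$ and $\theta$. Equations (6) and (3) now yield

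$$
\|\theta\circ\Phi-P_{\theta,e_*}^\Psi\|\lesssim\varepsilon^{1/6}\qquad\text{for every }\theta. \tag{15}
$$

**Step 3: every context.** Take $(A,B)=(\Phi,\Psi)$. By (15), $a(T)\lesssim\varepsilon^{1/6}$ for all $T\in\mathcal S$. By rounding, the same holds for derived laws. Lemma 3 therefore applies to any $P\in\mathcal S$ and $R=R_j$, with $\tau=C\varepsilon^{1/6}$ and arbitrarily large $M$. Using (6) and (3) once more, we obtain

$$
\|P^\Psi-P^\Phi\|^2\lesssim\varepsilon^{1/6}.
$$

Let $\varepsilon$ decrease to $\Delta(\Psi)$. ∎

### A.5 Proof of Theorem 4 and Corollary 1

*Proof of Theorem 4:* We may assume $\rho+\alpha\le1$, since otherwise the claim is trivial.

Fix $\Psi\in\mathcal C$. Let $\eta_i$ and $\hat\eta_i$ be the distributions of $\Psi(X)$ under $P_i$ and $\hat P_i$. Then

$$
\|\eta_i\otimes\hat f_i^\Psi-\eta_i\otimes P_i^\Psi\|_1
\le\|\eta_i-\hat\eta_i\|_1+\|\hat\eta_i\otimes\hat f_i^\Psi-\eta_i\otimes P_i^\Psi\|_1\le2\alpha .
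$$

By overlap,

$$
\|\hat f_i^\Psi-P_i^\Psi\|_1\lesssim\alpha. \tag{16}
$$

The true heads are at least $\delta^2/k\ge\delta^3$, so clipping does not increase this error.

Let $\hat w$ and $w$ be the estimated and true swap weights. They are $\Psi$-measurable and at most $\delta^{-3}$, and $\|\hat w-w\|_1\lesssim\alpha$. The decomposition

$$
\hat S^\Psi_{ij}-S_\Psi(P_i,P_j)=(\hat P_i-P_i)\hat w+P_i(\hat w-w)
$$

therefore gives

$$
\operatorname{dist}_\Psi\big(\hat S^\Psi_{ij},S_\Psi(P_i,P_j)\big)\lesssim\alpha. \tag{17}
$$

Each $S_\Phi(P_i,P_j)$ belongs to $\mathcal S$, so it is within $\rho$ of some client. Hence $\hat\Delta(\Phi)\le\rho+C\alpha$. By the choice of $\hat\Psi$, also $\hat\Delta(\hat\Psi)\le\rho+C\alpha$.

Now replace the input $X$ by $(\Phi(X),\hat\Psi(X))$, and replace $m$ by its image. Assumptions 1 and 4 still hold, with the same $\delta$ and $\gamma$. The heads on $\Phi$ and $\hat\Psi$ are unchanged, and their swaps commute with this replacement. The new $L^1$ distance is at most $\operatorname{dist}_{\hat\Psi}$.

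By (17), every $\hat\Psi$-swap of two clients is within $C(\rho+\alpha)$ of a client in this distance. Coverage and Lipschitz continuity of swaps extend the bound to every pair in $\mathcal S$. Thus $\Delta(\hat\Psi)\lesssim\rho+\alpha$ in the reduced model. Theorem 3 and (16) give

$$
\|\hat f_i-\theta_i\circ\Phi\|^2\lesssim\alpha+(\rho+\alpha)^{1/6}\lesssim(\rho+\alpha)^{1/6}.
$$

Passing from $m$ to the test distribution multiplies the bound by at most $\Gamma$. ∎

*Proof of Corollary 1:* We use the standard VC inequality (Boucheron et al., 2005). For a countable class of sets of VC dimension $d_{\rm VC}$, with probability at least $1-\beta'$, all empirical probabilities from $n$ independent samples have error at most an absolute constant times

$$
\sqrt{\frac{d_{\rm VC}+\log(1/\beta')}{n}} .
$$

The distance $\operatorname{dist}(\hat P_i,P_i)$ is twice the largest such error over the sets in the corollary. Taking $\beta'=\beta/N$ and a union bound verifies the first condition of Theorem 4 with probability at least $1-\beta$.

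For coverage, choose a maximal subset of $\mathcal S$ with pairwise distances greater than $\rho/2$. The closed balls of radius $\rho/4$ around its points are disjoint, so there are at most $1/q$ of them. The probability that one contains no client is at most $q^{-1}e^{-qN}\le\beta$. If all contain a client, every member of $\mathcal S$ is within $3\rho/4$ of a client. Theorem 4 then applies. ∎
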